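# A DIRECT PROOF OF THE AVERAGE WIDTH OPTIMALITY OF SIMULTANEOUS CONFIDENCE BOUNDS

Claude

*Autonomous unpublished manuscript*

A theorem of Naiman states that a taut continuous confidence bound for a regression line over a finite interval, if it lies in a certain large class $C$, has the least average width with respect to an explicit measure among the bounds in $C$ with the same coverage probability. We prove this by integrating one tangent line inequality and making one substitution, with no approximation by finite sets. The same inequality covers finite and compact regions in higher dimensions, two-sided bounds, and the case of equality.

*AMS subject classifications.* 62J15, 62J05.

*Key words and phrases.* Simultaneous confidence bounds, average width, linear regression.

## 1. Introduction

Naiman (1984) proved that a wide range of simultaneous confidence bounds are narrowest on average, once the average is taken with respect to a measure suited to the bound. This extended a result of Bohrer (1973) on Scheffé-type bounds. Our purpose is to give a short proof of Naiman's theorem.

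Let $\mathbf Y=A\beta+\mathbf e$ be a normal linear model with $k$ regression parameters and $\nu\ge1$ degrees of freedom for error, parameterized so that $A'A=I_k$. Let $\hat\beta$ and $S^2$ be the usual estimators, and put $\mathbf B=(\beta-\hat\beta)/S$. The density $g(\mathbf b)$ of $\mathbf B$ is proportional to $(1+\|\mathbf b\|^2/\nu)^{-(k+\nu)/2}$. Thus $\mathbf B/\|\mathbf B\|$ has the uniform distribution $\omega$ on the unit sphere $U$ and is independent of $\|\mathbf B\|$. The distribution function $F$ of $\|\mathbf B\|$ satisfies

$$F'(r)\propto r^{k-1}(1+r^2/\nu)^{-(k+\nu)/2},\qquad r\ge0 .$$

Hence $rF'(r)$ is bounded. Also $F''(r)$ has the sign of $(k-1)\nu-(\nu+1)r^2$ for $r>0$, so $F$ is strictly concave on $[m_0,\infty)$, where $m_0=\{(k-1)\nu/(\nu+1)\}^{1/2}$.

A *bound* over a set $X\subseteq R^k$ is a nonnegative measurable function $\phi$ on $X$. It gives the upper confidence limits $\mathbf x'\hat\beta+S\phi(\mathbf x)$ for $\mathbf x'\beta$, which hold simultaneously with probability

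$$p(\phi)=P\{\mathbf B\in A(\phi)\},\qquad A(\phi)=\{\mathbf b:\mathbf x'\mathbf b\le\phi(\mathbf x)\text{ for all }\mathbf x\in X\}.$$

The class $C$ consists of the bounds satisfying

$$\phi(\mathbf x)\ge m_0\|\mathbf x\|\quad\text{for all }\mathbf x\in X. \tag{1.1}$$

We write $C^+$ for the larger class in which (1.1) is required but the value $+\infty$ is allowed. A bound $\phi$ is *$\mu$-optimal* in a class if $\int\phi\,d\mu\le\int\psi\,d\mu$ for every $\psi$ in the class with $p(\psi)=p(\phi)$. It is *taut* (Wynn and Bloomfield, 1971) if no other bound $\psi\le\phi$ has $A(\psi)=A(\phi)$.

Naiman's main result, his Theorem 3.2, concerns $X=\{(1,x)':a\le x\le b\}$. It says that every taut continuous $\phi\in C$ is $\mu$-optimal in $C$, where $\mu$ is the measure (3.2) below. His proof first shows that $p$ is concave on $C$ and settles finite $X$ by differentiating $p$. It then shows that the measures for finite subsets of the interval converge weakly to $\mu$, using eight lemmas whose proofs are not printed. Finally it carries optimality to the limit by means of semicontinuity of taut bounds and two more lemmas on coverage probabilities. Piegorsch (1985) also studies tautness and average width, but we know of no other proof of the theorem.

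Our proof rests on the following observation. Along a ray from the origin, coverage by $\phi$ is decided by a single point of $X$. If we test a competitor $\psi$ at that same point only, we can only overstate its coverage. The comparison on the ray is then between two values of the concave function $F$, and a tangent line bounds their difference by a multiple of $\psi-\phi$. Averaging over rays gives optimality and produces the measure at the same time.

The ingredients have precedents. Conditioning on the direction of $\mathbf B$ goes back to Bohrer (1973), and Naiman uses it together with the concavity of $F$ in his Section 2. In stochastic programming the same decomposition gives gradient formulas with weights like those in (2.1) (van Ackooij and Henrion, 2014), as well as convexity results (van Ackooij and Malick, 2019). Our contact map is a form of the radial Gauss map of convex geometry, and Lemma 3.1 is a planar case of the standard change of variables between the sphere and a convex surface; see Huang, Lutwak, Yang and Zhang (2016). Theorem 2.1 is related to Minkowski's first inequality for measures (Livshyts, 2019), which is derived from a Brunn–Minkowski inequality and a first variation formula. Li and Ye (2025) obtain the Gaussian counterpart of (3.2) from such a formula. None of these results is used here. In particular, our proof of the main theorem needs neither concavity nor differentiability of $p$.

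Section 2 proves the inequality, and Section 3 identifies its measure with Naiman's. These two sections are the entire proof. Section 4 shows that Naiman's theorem for finite sets also follows, and the Appendix treats two-sided bounds.

## 2. A general inequality

Let $X$ be any subset of $R^k$, and let

$$V=\{\mathbf u\in U:\mathbf x'\mathbf u>0\text{ for some }\mathbf x\in X\}.$$

DEFINITION 2.1. A *contact map* for a bound $\phi$ is a measurable map $\mathbf u\mapsto\mathbf x_{\mathbf u}$ from $V$ to $X$ such that $\mathbf x_{\mathbf u}'\mathbf u>0$ and

$$R(\mathbf u)\,\mathbf u\in A(\phi),\qquad\text{where}\quad R(\mathbf u)=\phi(\mathbf x_{\mathbf u})/\mathbf x_{\mathbf u}'\mathbf u .$$

Since $A(\phi)$ is convex and contains the origin, it follows for $r\ge0$ that $r\mathbf u\in A(\phi)$ if and only if $r\le R(\mathbf u)$. In words, the ray in direction $\mathbf u$ leaves $A(\phi)$ through the hyperplane belonging to $\mathbf x_{\mathbf u}$.

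Given a contact map, define a measure $\mu_\phi$ on $X$ by

$$\int_X h\,d\mu_\phi=\int_V h(\mathbf x_{\mathbf u})\,\frac{F'(R(\mathbf u))}{\mathbf x_{\mathbf u}'\mathbf u}\,\omega(d\mathbf u) \tag{2.1}$$

for measurable $h\ge0$. Then $\int\phi\,d\mu_\phi=\int_V RF'(R)\,d\omega$ is finite, because $rF'(r)$ is bounded.

THEOREM 2.1. *Let $\phi\in C$ have a contact map. For every $\psi\in C^+$,*

$$p(\psi)-p(\phi)\le\int_X\psi\,d\mu_\phi-\int_X\phi\,d\mu_\phi , \tag{2.2}$$

*and the inequality is strict unless $\psi=\phi$ $\mu_\phi$-almost everywhere.*

PROOF. Condition on $\mathbf B/\|\mathbf B\|=\mathbf u$. If $\mathbf u\notin V$, then $\mathbf B$ lies in both $A(\phi)$ and $A(\psi)$. If $\mathbf u\in V$, then $\mathbf B\in A(\phi)$ exactly when $\|\mathbf B\|\le R(\mathbf u)$, while $\mathbf B\in A(\psi)$ requires

$$\|\mathbf B\|\le Q(\mathbf u),\qquad\text{where}\quad Q(\mathbf u)=\psi(\mathbf x_{\mathbf u})/\mathbf x_{\mathbf u}'\mathbf u .$$

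Since $0<\mathbf x_{\mathbf u}'\mathbf u\le\|\mathbf x_{\mathbf u}\|$, condition (1.1) gives $Q\ge m_0$ and $R\ge m_0$. On $[m_0,\infty)$ the function $F$ lies below its tangent lines. Therefore, with $F(\infty)=1$,

$$p(\psi)-p(\phi)\le\int_V\{F(Q)-F(R)\}\,d\omega\le\int_V F'(R)(Q-R)\,d\omega=\int_X(\psi-\phi)\,d\mu_\phi .$$

By strict concavity, the second inequality is strict unless $Q=R$ almost everywhere, that is, unless $\psi=\phi$ $\mu_\phi$-almost everywhere. □

## 3. A regression line over a finite interval

Now let $k=2$ and $X=\{(1,x)':a\le x\le b\}$, with $a<b$. We identify $(1,x)'$ with $x$. For a continuous bound $\phi\in C$ put

$$H(t)=\max_{a\le x\le b}\{xt-\phi(x)\}, \tag{3.1}$$

so that $H$ is convex and $A(\phi)=\{(s,t)':s\le-H(t)\}$. Naiman's measure $\mu$ is the image of $g(-H(t),t)\,dt$ under the right derivative $D^+H$:

$$\int_X h\,d\mu=\int_{-\infty}^{\infty}h(D^+H(t))\,g(-H(t),t)\,dt . \tag{3.2}$$

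(He defines $H$ using the open interval, which gives the same function because $\phi$ is continuous.)

LEMMA 3.1. *Every continuous $\phi\in C$ has a contact map for which $\mu_\phi=\mu$.*

PROOF. Let $\xi(t)$ be a point at which the maximum in (3.1) is attained. For $t_1<t_2$, (3.1) gives

$$\xi(t_1)\le\frac{H(t_2)-H(t_1)}{t_2-t_1}\le\xi(t_2).$$

Hence $H$ is Lipschitz, $\xi$ is nondecreasing, and $H'=\xi$ except at the countably many jumps of $\xi$.

The boundary of $A(\phi)$ is the curve $\mathbf z(t)=(-H(t),t)'$, and

$$(1,\xi(t))\,\mathbf z(t)=t\xi(t)-H(t)=\phi(\xi(t))\ge m_0>0. \tag{3.3}$$

So $\mathbf z(t)\ne\mathbf 0$, the direction $\mathbf u(t)=\mathbf z(t)/\|\mathbf z(t)\|$ belongs to $V$, and $\mathbf z(t)$ is the last point of $A(\phi)$ on the ray in that direction. In particular, distinct values of $t$ give distinct directions. Conversely, a ray with direction in $V$ leaves $A(\phi)$, and so meets the curve. Thus $t\mapsto\mathbf u(t)$ is a bijection from the real line onto $V$.

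Let $\theta(t)$ be a continuous polar angle of $\mathbf z(t)$. It is locally Lipschitz, and by (3.3),

$$\theta'(t)=\frac{tH'(t)-H(t)}{\|\mathbf z(t)\|^2}=\frac{\phi(\xi(t))}{\|\mathbf z(t)\|^2}>0\quad\text{for almost every }t .$$

So $\theta$ is strictly increasing, and $t$ is a measurable function of $\mathbf u$. By (3.3), setting $\mathbf x_{\mathbf u(t)}=(1,\xi(t))'$ defines a contact map, with $\mathbf x_{\mathbf u}'\mathbf u=\phi(\xi)/\|\mathbf z\|$ and $R(\mathbf u)=\|\mathbf z\|$.

In the plane, $F'(r)=2\pi r\,g(r\mathbf u)$ and $\omega(d\mathbf u)=d\theta/2\pi$. The substitution $\theta=\theta(t)$ therefore turns the weight in (2.1) into

$$\frac{F'(R(\mathbf u))}{\mathbf x_{\mathbf u}'\mathbf u}\,\omega(d\mathbf u)
=2\pi\|\mathbf z\|\,g(\mathbf z)\cdot\frac{\|\mathbf z\|}{\phi(\xi)}\cdot\frac{\phi(\xi)}{2\pi\|\mathbf z\|^2}\,dt
=g(\mathbf z(t))\,dt .$$

Since $\xi=D^+H$ almost everywhere, (2.1) becomes (3.2). □

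THEOREM 3.1. *Let $\phi\in C$ be continuous, and let $\mu$ be the measure (3.2). If $\psi\in C^+$ and $p(\psi)\ge p(\phi)$, then*

$$\int_X\psi\,d\mu\ge\int_X\phi\,d\mu ,$$

*with equality only if $\psi=\phi$ $\mu$-almost everywhere. In particular, $\phi$ is $\mu$-optimal in $C$.*

PROOF. By Lemma 3.1, Theorem 2.1 applies with $\mu_\phi=\mu$, and the left side of (2.2) is nonnegative. □

REMARK 3.1. The last assertion is Naiman's Theorem 3.2 with the hypothesis of tautness removed. The proof also admits competitors of infinite width, which he treats separately and under an extra condition in his Corollary 3.1.

## 4. Bounds over other regions

Let $X\subseteq R^k$ be finite and contain a nonzero point. Let $\mathbf d_1,\dots,\mathbf d_m\in U$ be the distinct directions of its nonzero points, and let $X_i$ be the set of those with direction $\mathbf d_i$. For a measure $\eta$ on $X$, define the vector $\mathbf w(\eta)$ by

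$$w_i(\eta)=\sum_{\mathbf x\in X_i}\eta(\{\mathbf x\})\|\mathbf x\|.$$

The following is Naiman's Theorem 2.2. Part (a) is immediate from our inequality, and the reduction used for (b) and (c) is his.

THEOREM 4.1. *Let $\phi\in C$.*

(a) *$\phi$ is $\eta$-optimal in $C$ for some probability measure $\eta$.*

(b) *If $\phi$ is taut, whether it is $\eta$-optimal in $C$ depends only on $\mathbf w(\eta)$.*

(c) *If $\phi$ is taut and (1.1) is strict throughout $X$, then $\eta$-optimality determines $\mathbf w(\eta)$ up to a scalar factor. If also each $X_i$ is a single point, the probability measure in* (a) *is unique.*

PROOF. Enumerate $X$, and let $\mathbf x_{\mathbf u}$ be the first point that minimizes $\phi(\mathbf x)/\mathbf x'\mathbf u$ subject to $\mathbf x'\mathbf u>0$. This is a contact map. The measure $\mu_\phi$ is nonzero, since $\omega(V)>0$ and $F'(R)>0$. It is finite for $k\ge2$ because $\int\phi\,d\mu_\phi<\infty$ and $\phi(\mathbf x_{\mathbf u})$ is bounded away from zero, and for $k=1$ because $V$ is finite. Normalizing $\mu_\phi$ and applying Theorem 2.1 gives (a).

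For $\mathbf v\in[m_0,\infty)^m$, let $\psi_{\mathbf v}\in C$ equal $v_i\|\mathbf x\|$ on $X_i$ and vanish at the origin. Put $G(\mathbf v)=p(\psi_{\mathbf v})$. Given $\psi\in C$, the choice $v_i=\min_{X_i}\psi(\mathbf x)/\|\mathbf x\|$ makes $\psi_{\mathbf v}\le\psi$ and $A(\psi_{\mathbf v})=A(\psi)$. So a taut $\phi$ equals some $\psi_{\mathbf v_0}$, and it is $\eta$-optimal exactly when $\mathbf v_0$ minimizes $\mathbf w(\eta)'\mathbf v$ subject to $G(\mathbf v)=G(\mathbf v_0)$. This proves (b).

For (c), the point $\mathbf v_0$ is interior, and

$$G(\mathbf v)=1-\omega(V)+\int_V F\Big(\min_{i:\,\mathbf d_i'\mathbf u>0}\frac{v_i}{\mathbf d_i'\mathbf u}\Big)\,\omega(d\mathbf u).$$

For each interior $\mathbf v$ the vectors $\mathbf d_i/v_i$ are distinct, so for almost every $\mathbf u$ the minimum $r$ is attained at a single index. The derivative of the integrand in $v_i$ is then $rF'(r)/v_i$ for that index and zero for the others. As $rF'(r)$ is bounded, the integrand is locally Lipschitz in $\mathbf v$, uniformly in $\mathbf u$. By dominated convergence, $G$ is continuously differentiable in the interior, with $\nabla G(\mathbf v_0)=\mathbf w(\mu_\phi)\ne\mathbf 0$. The Lagrange multiplier rule makes $\mathbf w(\eta)$ a multiple of $\mathbf w(\mu_\phi)$. The hypotheses of (c) exclude $\mathbf 0\in X$, so the last assertion follows. □

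REMARK 4.1. Naiman states the first part of (c) without the scalar factor, but it must be allowed. For $X=\{\mathbf x,2\mathbf x\}$, a taut bound in $C$ is optimal for every probability measure.

REMARK 4.2. Part (a) also holds for a continuous $\phi\in C$ over any nonempty compact $X\subseteq R^k-\{\mathbf 0\}$, $k\ge2$. The measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19) shows that a continuous function on $V\times X$, with $X$ compact, has a maximizer over $X$ that is a measurable function of $\mathbf u\in V$. Applied to $\mathbf x'\mathbf u/\phi(\mathbf x)$, this gives a contact map, and the rest of the proof of (a) is unchanged.

## APPENDIX

**Two-sided bounds.** Suppose $X$ and $-X$ are disjoint. The coverage probability $p_2(\phi)$ of the intervals $\mathbf x'\hat\beta\pm S\phi(\mathbf x)$ is the one-sided coverage probability of the even extension of $\phi$ to $X\cup(-X)$. So Theorem 2.1 applies to the even extensions.

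In the setting of Section 3 we now have $V=U$, and the coverage region is

$$A(\phi)\cap\{-A(\phi)\}=\{(s,t)':H(-t)\le s\le-H(t)\}.$$

The even convex function $H(t)+H(-t)$ is negative at $0$ and is at least $(b-a)|t|-\phi(a)-\phi(b)$, so it has a unique positive zero $T$. The two arcs $\pm\mathbf z(t)$, $-T\le t<T$, therefore trace the boundary of the region exactly once. By (3.3) their contact points are $\pm(1,\xi(t))'$. Making the substitution of Lemma 3.1 on each arc, we obtain from Theorem 2.1

$$p_2(\psi)-p_2(\phi)\le2\int_{-T}^{T}(\psi-\phi)(D^+H(t))\,g(-H(t),t)\,dt,\qquad\psi\in C^+ ,$$

with the same condition for strictness. Hence Theorem 3.1 holds for two-sided bounds when the integral in (3.2) is restricted to $|t|\le T$. This is the measure described in Naiman's Appendix 2.
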